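\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{xpl}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Tails of randomly switched affine systems at marginal stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the invariant measure of a process that switches at exponential times between two affine vector fields of $\dR^d$. The linear part is assumed almost surely stable, while its worst deterministic growth rate is exactly zero. We show that the tail is then given by an optimal control problem. Up to constant factors and an arbitrarily small shift of $r$, the quantity $-\log\dP(|X|>r)$ is the least value of $T+n\log n$ over the controls that reach distance $r$ in time $T$ with $n$ arcs. For two planar Hurwitz systems with distinct centers we find an exact equivalent. It is a multiple of $r^{3/2}\log r$, $r^2\log r$ or $r^3\log r$, with an explicit constant that does not depend on the jump rates. Together with the known compact and power law cases, this shows that such planar systems have exactly five types of tail.
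\end{abstract}

\section{Introduction}

Let $(I_t)$ be the Markov process on $\{0,1\}$ that leaves state $i$ at rate $\lambda_i>0$. We consider the piecewise deterministic Markov process $(X_t,I_t)$ on $\dR^d\times\{0,1\}$ given by
\begin{equation}\label{eq:ode}
 \dot X_t=F_{I_t}(X_t),\qquad F_i(x)=A_ix+v_i .
\end{equation}
When the matrices are Hurwitz, we write $F_i(x)=A_i(x-b_i)$ and call $b_0,b_1$ the centers.

A \emph{control} is a sequence of $n$ arcs with durations $t_1,\dots,t_n\geq0$, which follow $F_0$ and $F_1$ alternately and may start with either field. It has a total duration $T$ and defines an affine map $\Phi$ with linear part $S$. Two growth rates are attached to the linear parts:
\[
 \Lambda=\lim_{T\to\infty}\frac1T\log\sup\|S\|,\qquad \chi=\lim_{T\to\infty}\frac1T\log\|S\|\quad\text{a.s.}
\]
The supremum is over all controls of duration $T$, and the second limit is along the random control $(I_t)$. We have $\chi\leq\Lambda$, and the sign of $\chi$ may depend on the jump rates \cite{BLMZ,LMR,Lag}. If $\chi<0$, the process has a unique invariant probability measure. We call $\mu$ its marginal on $\dR^d$ and set
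\[
 H(r)=-\log\mu(|x|>r),
\]
where $|\cdot|$ is the Euclidean norm.

Lagasquie \cite[Section 6]{Lag} proposed to read the tail of $\mu$ from the deterministic system: the support should be bounded if no control produces an explosion, and the tail should be heavy otherwise. This picture is well supported when $\Lambda\neq0$. For $\Lambda<0$ there is a compact attracting set \cite{DEJ}. For $\Lambda>0$, Kesten's theorem and its extensions give a power law under non-degeneracy assumptions \cite{Kes,GL}.

Neither argument applies to the \emph{marginal case} $\chi<0=\Lambda$. The results that we know there are one-dimensional: perpetuities with a multiplier bounded by one \cite{GG,HW,Kol}, and scalar switched diffusions \cite{BGM}. In dimension one a large value comes from a long run of multipliers close to one. In higher dimension the position has to be steered, and the marginal case occurs even for two Hurwitz matrices. Our goal is to find the tail in this case.

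Fix a point $x_0$ which is the fixed point of some control $\Phi_*$ whose linear part has spectral radius less than one. Such a control exists when $\chi<0$. For Hurwitz matrices we take $x_0=b_0$. With $\inf\emptyset=\infty$, define
\[
 \cC(r)=\inf\{T+n\log n:\ |\Phi(x_0)|>r\},\qquad N(r)=\inf\{n:\ |\Phi(x_0)|>r\}.
\]
These functions are purely deterministic. We call the pair $(A_0,A_1)$ \emph{irreducible} if it has no common invariant subspace other than $\{0\}$ and $\dR^d$. Our first result holds in every dimension, and its first two parts need no irreducibility or density assumption.

\begin{thm}\label{th:gen}
Assume that $\Lambda=0$ and $\chi<0$, and let $\varepsilon\in(0,1)$. There are $c,C>0$ such that the following holds for all large $r$, infinite values being allowed.
\begin{itemize}
\item[(i)] We have $\cC(r)\geq cr^{1/d}$ and
\[
 c\,\cC(r-\varepsilon)\leq H(r)\leq C\,\cC(r+\varepsilon).
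\]
\item[(ii)] If $A_0$ and $A_1$ are Hurwitz, these bounds on $H$ hold with $N\log N$ in place of $\cC$. Moreover, if $\widetilde H$ corresponds to any other pair of jump rates, then $\widetilde H(r)\leq(1+o(1))H(r+\varepsilon)$.
\item[(iii)] If $A_0$ and $A_1$ are Hurwitz and the pair is irreducible, then
\[
 H((1-\varepsilon)r)\leq\tfrac12N(r)\log N(r)+CN(r).
\]
\end{itemize}
If one of the matrices is Hurwitz, the assumption $\chi<0$ follows from $\Lambda=0$.
\end{thm}

In the plane we can solve the control problem and find the exact price of a switch.

\begin{thm}\label{th:plane}
Let $d=2$, let $A_0,A_1$ be Hurwitz and let $w=b_1-b_0\neq0$. Assume that $\chi<0$. Exactly one of the following cases occurs.
\begin{itemize}
\item[(a)] $\Lambda<0$. Then $\mu$ has compact support.
\item[(b)] $\Lambda>0$. Then $\mu(|x|>r)\sim cr^{-\alpha}$ for some $c,\alpha>0$.
\item[(c)] $\Lambda=0$ and no convex combination of $A_0,A_1$ is singular. Then
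\[
 N(r)\sim Kr^2,\qquad H(r)\sim\tfrac12N(r)\log N(r)\sim Kr^2\log r.
\]
\item[(d)] $\Lambda=0$, a convex combination is singular, and $w$ is not in its kernel. Then
\[
 N(r)\sim Kr^{3/2},\qquad H(r)\sim\tfrac13N(r)\log N(r)\sim\tfrac12Kr^{3/2}\log r.
\]
\item[(e)] $\Lambda=0$, a convex combination is singular, and $w$ is in its kernel. Then
\[
 N(r)\sim Kr^{3},\qquad H(r)\sim\tfrac13N(r)\log N(r)\sim Kr^{3}\log r.
\]
\end{itemize}
The constants $K\in(0,\infty)$ are given in Propositions \ref{pr:per} and \ref{pr:sing}. They do not depend on $\lambda_0,\lambda_1$.
\end{thm}

Case (a) is elementary and case (b) is an application of \cite{GL}. The new cases are (c), (d) and (e). In each of them a control drives $b_0$ to infinity, and yet $\mu$ has all exponential moments. An explosive control therefore does not force a heavy tail, and the explosion in \cite[Corollary 6.8]{Lag} has to be understood as an exponential one. Case (c) also shows that the constant $\frac12$ in Theorem \ref{th:gen} is optimal.

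Section 2 contains the main estimate: outside an event of probability $e^{-cn\log n}$, the process forgets its past within $n$ switches. In Section 3 we deduce Theorem \ref{th:gen}. Sections 4 and 5 treat the marginal planar systems. In Section 6 we complete the proof of Theorem \ref{th:plane} and give examples. The letters $c,C$ denote positive constants that may change from line to line.

\section{Study of the linear process}

We take $(I_t)_{t\in\dR}$ stationary and read it backwards from time $0$. The reversed chain has the same law, and we call $\sigma_n$ its $n$-th jump time. Let $\Phi_t$ be the map that sends the position at time $-t$ to the position at time $0$, and let $S_t$ be its linear part. Given $I_0=i$,
\[
 S_{\sigma_n}=e^{\tau_1A_i}e^{\tau_2A_{1-i}}\cdots\qquad(n\text{ factors}),
\]
where the $\tau_k$ are independent exponential variables with rates $\lambda_i,\lambda_{1-i},\dots$ If $\chi<0$, then $\mu$ is the law of
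\begin{equation}\label{eq:X}
 X=\int_0^\infty S_t\,v_{I_{-t}}\,dt .
\end{equation}
Let $\mu_i\leq C\mu$ be the law of $X$ given $I_0=i$. For a finite stopping time $\sigma$ of the reversed chain, the strong Markov property gives
\begin{equation}\label{eq:markov}
 X=\Phi_\sigma(X')=\Phi_\sigma(x_0)+S_\sigma(X'-x_0),
\end{equation}
where the law of $X'$, given the reversed chain up to time $\sigma$, is $\mu_0$ or $\mu_1$.

An \emph{exponential polynomial} on $\dR^m$ is a linear combination of products $f_1(t_1)\cdots f_m(t_m)$ in which each $f_k$ solves a homogeneous linear differential equation with constant coefficients.

\begin{lem}\label{le:ball}
Let $D\not\equiv0$ be an exponential polynomial and let $\tau_1,\dots,\tau_m$ be independent exponential variables. Then $\dP(|D(\tau)|\leq\varepsilon)\leq C\varepsilon^c$ for all $\varepsilon>0$.
\end{lem}

\begin{proof}
All the one-variable factors in $D$ belong to the solution space $\mathcal E$ of a single equation, of order $q$ say. Put $\|f\|=\max_{k<q}|f^{(k)}(0)|$ on $\mathcal E$. The vector $(f,\dots,f^{(q-1)})$ solves a linear system. Hence there is $h>0$ such that, on every interval $[s,s+h]$ with $s\geq0$, one of its coordinates has modulus at least $\frac12e^{-Cs}\|f\|$.

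We use the classical sublevel estimate (see \cite{CCW}): if $k\geq1$ and $|f^{(k)}|\geq M$ on an interval, then $\{|f|\leq\varepsilon\}$ has measure at most $C_k(\varepsilon/M)^{1/k}$ in this interval. Let $f\neq0$ and let $\varepsilon$ be small. If $e^{-Cs}\geq\sqrt\varepsilon$, the set $\{|f|\leq\varepsilon\|f\|\}$ therefore has measure at most $C\varepsilon^{1/(2q)}$ in $[s,s+h]$. The remaining half-line has probability at most $C\varepsilon^c$. Thus, uniformly in $f\in\mathcal E\setminus\{0\}$,
\[
 \dP(|f(\tau_m)|\leq\varepsilon\|f\|)\leq C\varepsilon^c .
\]
This settles the case $m=1$. In general, one of the functions $D_k=\partial_{t_m}^kD|_{t_m=0}$ with $k<q$ is not identically zero. Conditioning on $\tau_1,\dots,\tau_{m-1}$ gives $\dP(|D|\leq\varepsilon)\leq\dP(|D_k|\leq\sqrt\varepsilon)+C\varepsilon^{c/2}$, and we conclude by induction.
\end{proof}

The idea of the next lemma is that a typical product can be \emph{dilated} by a small change of its durations. It must then be a strict contraction, since the dilated product still has norm at most one. A qualitative study of the gap between $\chi$ and $\Lambda$ can be found in \cite{CMMS}.

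\begin{lem}\label{le:key}
Assume that the pair is irreducible, that $\Lambda\leq0$, and that $\tr A_0$ and $\tr A_1$ are not both zero. There is a norm such that $\|e^{tA_i}\|\leq1$ for $t\geq0$ and $i=0,1$, and such that for every large enough integer $m$,
\[
 \dP(\|S_{\sigma_m}\|>1-\varepsilon)\leq C\varepsilon^c\qquad\text{for all }\varepsilon>0.
\]
\end{lem}

\begin{proof}
By Barabanov's theorem \cite{Bar}, an irreducible pair has a norm with $\|e^{tA_i}\|\leq e^{\Lambda t}$ for $t\geq0$.

Let $\fg$ be the Lie algebra generated by $A_0$ and $A_1$. It acts irreducibly, so it is the direct sum of its center and of $[\fg,\fg]$ \cite[Chapter I, \S6.4]{Bou}. The trace vanishes on $[\fg,\fg]$ but not on $\fg$. Hence there is a central element $Z$ with $\tr Z=d$. By Schur's lemma, $\dR[Z]$ is a field. So either $Z=\Id$, or $Z=\Id+bJ$ where $b\in\dR$, $J^2=-\Id$ and $J$ commutes with $A_0$ and $A_1$. In the second case we replace the norm by $\max_\theta\|e^{\theta J}x\|$. In both cases $\|e^{tA_i}\|\leq1$ and
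\begin{equation}\label{eq:dil}
 \|(\Id+sZ)x\|\geq(1+s)\|x\|\qquad(s\geq0).
\end{equation}

For $t\in\dR_+^m$ put $M(t)=e^{t_1B_1}\cdots e^{t_mB_m}$, where $B_1,B_2,\dots$ is the sequence $A_0,A_1,A_0,\dots$ Then $\partial_kM=Y_kM$, where $Y_k(t)\in\fg$ is the conjugate of $B_k$ by the product of the first $k-1$ factors. The $Y_k(t)$ span $\fg$ for some $m$ and $t$, by the following standard argument of control theory \cite{SJ}. Choose $m$ and $t$ so that their span $W$ has maximal dimension. Zero durations being allowed, $W$ contains $MPA_iP^{-1}M^{-1}$ for both $i$ and for the linear part $P$ of every control. The span of the matrices $PA_iP^{-1}$ contains $A_0,A_1$. It is stable under conjugation by $e^{sA_j}$ for $s\geq0$, hence under the bracket with $A_j$. So it equals $\fg$, and $W=\fg$.

Fix this $m$, and select $\dim\fg$ of the $Y_k$ whose determinant $D(t)$ in a basis of $\fg$ is not identically zero. It is an exponential polynomial. When $D(t)\neq0$, Cramer's rule gives
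\[
 Z=\sum_kz_kY_k(t),\qquad \max_k|z_k|\leq\Theta(t):=1+\frac{Ce^{C|t|}}{|D(t)|}.
\]
For $0\leq s\leq\min_kt_k/\Theta$, the point $t+sz$ lies in $\dR_+^m$. On $\dR_+^m$ we have $\|M\|\leq1$, and the second derivatives of $M$ are bounded. Taylor's formula and \eqref{eq:dil} give
\[
 (1+s)\|M(t)\|\leq\|(\Id+sZ)M(t)\|\leq\|M(t+sz)\|+C_0s^2\Theta^2\leq1+C_0s^2\Theta^2 .
\]
With $s(t)=\min\{1,\ \min_kt_k/\Theta,\ 1/(2C_0\Theta^2)\}$ we obtain $\|M(t)\|\leq1-s(t)/4$. Lemma \ref{le:ball} and the exponential tails of the $\tau_k$ give $\dP(s(\tau)<\varepsilon)\leq C\varepsilon^c$. Finally, every alternating product of more than $m$ factors contains $M$ as a subproduct, and its other factors have norm at most one.
\end{proof}

In the rest of this section we assume that $\Lambda=0$, and that $\chi<0$ or one of the matrices is Hurwitz. Choose a basis in which both matrices are block upper triangular, with irreducible pairs of diagonal blocks. Each of these pairs has a non-positive worst growth rate, and its two traces are not both zero. The last point is clear if one matrix is Hurwitz. It also holds if $\chi<0$, since otherwise a diagonal block of $S_t$ would have determinant one. We equip each block with the norm of Lemma \ref{le:key}.

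By variation of constants, each block of the linear part $S$ of a control is a finite sum of iterated integrals of order at most $d-1$. In each integrand, $[0,T]$ is cut into at most $d$ intervals. One diagonal block acts on each interval, and a bounded off-diagonal block is inserted at each cut. In particular
\begin{equation}\label{eq:poly}
 \|S\|\leq C(1+T)^{d-1},\qquad |\Phi(x)|\leq C(1+T)^d(1+|x|).
\end{equation}

Take an even $m$ that suits all the blocks, and group the arcs of the reversed chain into packets of $m$. Let $1-\ell_k$ be the largest norm of a diagonal block of the $k$-th packet. Given $I_0$, the $\ell_k\in[0,1]$ are independent and identically distributed, and $\dP(\ell_k<\varepsilon\mid I_0)\leq C\varepsilon^c$. At most $d-1$ packets are cut in each integrand. Therefore
\begin{equation}\label{eq:packets}
 \|S_t\|\leq C(1+t)^{d-1}e^{-(\ell_1+\dots+\ell_k)}\qquad\text{for }t\geq\sigma_{km}.
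\end{equation}
Chernoff's bound for $\sigma_{km}$ and for $\ell_1+\dots+\ell_k$ now gives
\begin{equation}\label{eq:decay}
 \dP\big(\|S_s\|>e^{-cs}\text{ for some }s\geq t\big)\leq Ce^{-ct}.
\end{equation}
Hence $\chi<0$, which proves the last sentence of Theorem \ref{th:gen}. Cutting the integral \eqref{eq:X} at $t=cr^{1/d}$ and using \eqref{eq:poly} and \eqref{eq:decay}, we also get the first bound
\begin{equation}\label{eq:apriori}
 \mu(|x|>r)\leq Ce^{-cr^{1/d}}.
\end{equation}

\begin{prop}\label{pr:memory}
Let $\varepsilon>0$ and $\sigma=\min(\sigma_n,n\log n)$. For large $n$,
\[
 \dP\big(|X-\Phi_\sigma(x_0)|>\varepsilon\big)\leq e^{-cn\log n}.
\]
If both matrices are Hurwitz, the same holds for $\sigma=\min(\sigma_n,C_1n)$, where $C_1$ depends only on the matrices.
\end{prop}

\begin{proof}
By \eqref{eq:apriori}, the variable $X'$ of \eqref{eq:markov} satisfies
\begin{equation}\label{eq:Xprime}
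 \dP(|X'-x_0|>n^{2d})\leq Ce^{-cn^2}.
\end{equation}
So it is enough to bound $\dP(\|S_\sigma\|>n^{-3d})$. We have $\dE[e^{-p\ell_1}\mid I_0]\leq Cp^{-c}$. Taking $p=\sqrt n$ and $k=\lfloor n/m\rfloor$ gives
\[
 \dP(\ell_1+\dots+\ell_k\leq\sqrt n)\leq e^n(Cn^{-c/2})^k\leq e^{-c'n\log n}.
\]
With \eqref{eq:packets}, this handles the event $\{\sigma=\sigma_n\}$. The event $\{\sigma=n\log n\}$ is handled by \eqref{eq:decay}. In the Hurwitz case $\|e^{tA_i}\|\leq Ce^{-ct}$. On $\{\sigma=C_1n\}$ we then have $\|S_\sigma\|\leq C^ne^{-cC_1n}\leq e^{-n}$, provided $C_1$ is large.
\end{proof}

\section{Tail of the invariant measure}

We fix a ball $B$ with $\mu_0(B)>0$ and $\mu_1(B)>0$. Lower bounds on the tail rest on the following consequence of \eqref{eq:markov}. Consider a Borel set $E\subset\dR_+^n$ of controls with the same sequence of modes and with duration at most $T$. If each of them maps $B$ into $\{|x|>r\}$, then
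\begin{equation}\label{eq:vol}
 \mu(|x|>r)\geq e^{-C(n+T)}\,\mathrm{Leb}(E).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:gen}]
(i) The bound $\cC(r)\geq cr^{1/d}$ follows from \eqref{eq:poly}. Let $n$ be large with $2n\log n<\cC(r-\varepsilon)$, and let $\sigma=\min(\sigma_n,n\log n)$. The control $\Phi_\sigma$ costs at most $2n\log n$, so $|\Phi_\sigma(x_0)|\leq r-\varepsilon$. Proposition \ref{pr:memory} gives $H(r)\geq cn\log n$. We take the largest such $n$, or let $n\to\infty$ if $\cC(r-\varepsilon)=\infty$, and obtain $H(r)\geq c\,\cC(r-\varepsilon)$.

Conversely, suppose that $L=\cC(r+\varepsilon)+1$ is finite. Choose a control $\Phi$ with $T+n\log n\leq L$ and $|\Phi(x_0)|>r+\varepsilon$, and precede it by $\lceil C\log L\rceil$ copies of $\Phi_*$. By \eqref{eq:poly}, for $C$ large the new control maps $B$ within $\varepsilon/2$ of $\Phi(x_0)$. It has $n'\leq n+C\log L$ arcs and duration $O(L)$.

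The derivative of the endpoint with respect to one duration has the form $S'F_i(x)$, where $x$ is the end of that arc and $S'$ is the linear part of the remaining arcs. It is $O(L^{2d-1})$. So each duration may be increased by any amount up to $L^{-2d-1}$, and the endpoint moves by $O(1/L)$ in total. By \eqref{eq:vol}, $H(r)\leq C(L+n'\log L)$. This is $O(L)$, because $n\log L=n\log n+n\log(L/n)\leq2L$.

\medskip
(ii) The matrices $e^{tA_i}$ are now uniformly bounded, and they are block triangular with diagonal blocks of norm at most one. Hence, whatever the durations, a control with $n$ arcs satisfies $\|S\|\leq Cn^{d-1}$ and $|\Phi(x_0)|\leq Cn^d$. In particular $N(r)\to\infty$. Shortening to $C_2\log n$ every arc longer than this moves the endpoint by $O(n^{2d-cC_2})$, which tends to zero for $C_2$ large. So, for large $r$,
\[
 N(r)\log N(r)\leq\cC(r)\leq CN(r+\varepsilon)\log N(r+\varepsilon).
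\]
Since $\varepsilon$ is arbitrary, the first assertion follows from (i).

For the second, suppose that $L=H(r+\varepsilon)$ is finite. We apply Proposition \ref{pr:memory} with $\varepsilon/2$ and $\sigma=\min(\sigma_n,C_1n)$, and with a constant $c$ valid for both pairs of rates. Let $n$ be the least integer with $cn\log n\geq2L$, so that $n=o(L)$. For the first pair of rates, the event $\{|\Phi_\sigma(x_0)|>r+\varepsilon/2\}$ has probability at least $e^{-L}-e^{-2L}$. Up to time $\sigma\leq C_1n$ there are at most $n$ jumps, so the likelihood ratio between the two chains is at least $e^{-Cn}$. Therefore
\[
 e^{-\widetilde H(r)}\geq e^{-Cn}(e^{-L}-e^{-2L})-e^{-2L}=e^{-(1+o(1))L}.
\]

\medskip
(iii) Both flows are $1$-Lipschitz for the norm of Lemma \ref{le:key}. Let $n=N(r)$ be finite, and let $R$ be the supremum of $|\Phi(x_0)|$ over the controls with at most $n$ arcs. Then $r<R\leq Cn$.

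We first find such a control with $|\Phi(x_0)|\geq R-1$ and duration $O(n)$. Start from a nearly optimal one and shorten its arcs to at most $C_2\log n$ as above. Choose $T_0$ with $\|e^{tA_i}\|\leq\frac12$ for $t\geq T_0$. If more than $\lceil2\log_2n\rceil$ arcs are longer than $T_0$, discard everything that precedes the last $\lceil2\log_2n\rceil$ of them. This moves the endpoint by $O(1/n)$ and leaves a duration at most $T_0n+O(\log^2n)$.

We now randomize the durations $t_k$ independently. Let $\delta=\delta_0/\sqrt n$. If $t_k\geq\delta$, let $t_k'$ be uniform on $[t_k-\delta,t_k+\delta]$. If $t_k<\delta$, let $t_k'$ be uniform on $[0,2\delta]$ with probability $t_k/\delta$, and zero otherwise. In both cases $\dE t_k'=t_k$ and $|t_k'-t_k|\leq2\delta$. So the flow $\varphi^i$ of $F_i$ satisfies
\[
 \dE\varphi^i_{t_k'}(x)=\varphi^i_{t_k}(x)+O(\delta^2(1+|x|)).
\]
Let $Y$ be the random endpoint. The random maps are affine and independent, so $\dE Y$ is obtained by composing their expectations. All the intermediate means have modulus at most $R$, and thus $|\dE Y-\Phi(x_0)|\leq Cn\delta^2R$. It follows that
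\[
 \dE(R-|Y|)\leq1+C\delta_0^2R\leq\varepsilon R/4
\]
for $\delta_0$ small and $r$ large. As $|Y|\leq R$, Markov's inequality gives $\dP(|Y|>(1-\varepsilon/2)R)\geq\frac12$.

The last bound remains true conditionally on some choice of the set $\{k:t_k'=0\}$. Delete these arcs and merge the neighbours that have the same mode. We get at most $n$ arcs with fixed modes, total duration $O(n)$, and independent durations whose densities are at most $1/(2\delta)$. Hence the durations for which $|Y|>(1-\varepsilon/2)R$ form a set of Lebesgue measure at least $\frac12(2\delta)^n$. Starting from a point of $B$ instead of $x_0$ moves the endpoint by $O(1)$, and \eqref{eq:vol} gives the result.
\end{proof}

In the plane we will need a version of Proposition \ref{pr:memory} that keeps track of the constant.

\begin{lem}\label{le:kappa}
Let $A_0,A_1$ be Hurwitz with $\Lambda=0$, and let $N$ be finite. Suppose that, for all $n$ and all large $p$,
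\begin{equation}\label{eq:kappa}
 \dE\|S_{\sigma_n}\|^p\leq C^p\,(Cp^{-\kappa}\log p)^n .
\end{equation}
Then $H(r+1)\geq(\kappa-o(1))N(r)\log N(r)$.
\end{lem}

\begin{proof}
Take $n=N(r)-1$, so that $|\Phi_{\sigma_n}(x_0)|\leq r$. By \eqref{eq:markov}, \eqref{eq:Xprime} and Markov's inequality,
\[
 \mu(|x|>r+1)\leq Ce^{-cn^2}+n^{2dp}\,\dE\|S_{\sigma_n}\|^p.
\]
For $p=n/\log n$, the last term is at most $\exp(-\kappa n\log n+O(n\log\log n))$.
\end{proof}

\section{The planar system with a periodic worst trajectory}

In this section and the next, $d=2$, the matrices are Hurwitz, $w=b_1-b_0\neq0$ and $\Lambda=0$. A common eigenvector would make both matrices triangular with negative diagonal entries, and would give $\Lambda<0$. So the pair is irreducible and the linear parts of all controls are uniformly bounded. Thus a bounded change of the starting point moves the endpoint by $O(1)$, uniformly in the control. We write $j=1-i$.

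Assume here that no convex combination of the matrices is singular. In the classification of Balde, Boscain and Mason, this is case S4 with $\mathcal R=1$. We use the following description from \cite[Theorem 1 and Section 3.2]{BBM}. The quadratic form $q(x)=\det(A_0x,A_1x)$ vanishes on two distinct lines, on which $A_0x$ and $A_1x$ are positively proportional. These lines bound two closed double sectors $\Sigma_0$ and $\Sigma_1$. The \emph{worst trajectory} $\cW$ follows $A_ix$ in $\Sigma_i$. It is a closed symmetric curve that turns around the origin, and in the interior of $\Sigma_i$ the other field $A_jx$ points strictly inside it.

We scale $\cW$ so that $\max_{\cW}|x|=1$. Let $\rho$ be the positively homogeneous function equal to $1$ on $\cW$. It is $C^1$ away from $0$, and $|x|\leq\rho(x)$. Its restriction to $\Sigma_i$ extends to an analytic homogeneous first integral $\rho_i$ of $A_i$ on a conic neighbourhood of $\Sigma_i\setminus\{0\}$. On this neighbourhood $\det(x,A_ix)\neq0$ and
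\begin{equation}\label{eq:grad}
 \nabla\rho_i(x)\cdot v=\rho_i(x)\frac{\det(v,A_ix)}{\det(x,A_ix)} .
\end{equation}
Let $\Delta(x)$ be the angular distance from $x$ to the two lines. Since the zeros of $q$ are simple,
\begin{equation}\label{eq:loss}
 \nabla\rho(x)\cdot A_ix=0\ \text{ on }\Sigma_i,\qquad \nabla\rho(x)\cdot A_ix\leq-c\rho(x)\Delta(x)\ \text{ outside }\Sigma_i.
\end{equation}

Let $y_i\in\cW$ be a point where $\cW$ leaves mode $i$, and write $A_jy_i=\theta_iA_iy_i$. Put $k_i=\det A_i$ and $k_i'=\det A_j/\theta_i^2$. In the coordinates $x=\xi y_i+\eta A_iy_i$, the identity $A^2=(\tr A)A-(\det A)\Id$ gives, near the ray through $y_i$,
\begin{equation}\label{eq:expand}
 \rho_i=\xi+\frac{k_i\eta^2}{2\xi}+O\Big(\frac{|\eta|^3}{\xi^2}\Big),\qquad
 \rho_j=\xi+\frac{k_i'\eta^2}{2\xi}+O\Big(\frac{|\eta|^3}{\xi^2}\Big).
\end{equation}
For small $t>0$ we have $\rho(e^{tA_i}y_i)=1-\frac12(k_i-k_i')t^2+O(t^3)$, and this is at most $1-ct^2$ by \eqref{eq:loss}. Hence $k_i>k_i'$. We set
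\[
 G_i=\frac{k_ik_i'}{k_i-k_i'}\left(\frac{\det(y_i,w)}{\det(y_i,A_iy_i)}\right)^2,\qquad G=G_0+G_1 .
\]
Since $w$ is not parallel to both $y_0$ and $y_1$, we have $G>0$.

\begin{prop}\label{pr:per}
With $K=2/G$, we have $N(r)\sim Kr^2$ and $H(r)\sim Kr^2\log r$.
\end{prop}

\begin{proof}
\emph{Step 1: the gain at a switch.} The function $\det(F_0,F_1)$ differs from $q$ by an affine function. Outside a large disc, its zero set consists of four curves, each at bounded distance from one of the rays through $\pm y_0,\pm y_1$. Both fields cross these curves in the direction of rotation of $\cW$. The curves delimit four regions $\Omega_l$, $l\in\mathbb Z/4\mathbb Z$, which we number in that direction. Let $i(l)$ be the mode of the corresponding sector, and put
\[
 u_l(x)=\rho_{i(l)}(x-b_{i(l)})+h_l,
\]
with constants $h_l$ to be chosen. The function $u_l$ is conserved by $F_{i(l)}$. By \eqref{eq:grad}, its derivative along the other field has a constant sign in $\Omega_l$. By \eqref{eq:loss}, this derivative is at most $-c\rho$ in the middle part of $\Omega_l$. So $u_l$ does not increase in $\Omega_l$ under either field.

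Consider the passage from $\Omega_l$ to $\Omega_{l+1}$. It takes place near the ray through $y=\pm y_i$, where $i=i(l)$. Write $x-b_i=\xi y+\eta A_iy$ and $b_j-b_i=\xi'y+\eta'A_iy$. For bounded $\eta$, \eqref{eq:expand} gives
\[
 \rho_j(x-b_j)-\rho_i(x-b_i)=-\xi'+\frac{k_i'(\eta-\eta')^2-k_i\eta^2}{2\xi}+O(\xi^{-2}).
\]
The number $\xi'$ changes sign with $y$. So the four constants $\xi'$ add up to zero, and we can choose the $h_l$ to cancel all of them. This cancellation is the reason for the exponent $2$. We complete the square and multiply by $u_{l+1}+u_l=2\xi+O(1)$ to get
\begin{equation}\label{eq:jump}
 u_{l+1}^2-u_l^2=G_i-(k_i-k_i')(\eta-\eta_*)^2+O(1/\xi),\qquad \eta_*=-\frac{k_i'\eta'}{k_i-k_i'} .
\end{equation}

\emph{Step 2: a fast control.} Start from a fixed distant point. Follow $F_{i(l)}$ until $\eta=\eta_*$ near the next ray, switch, and repeat. By \eqref{eq:jump}, after $n$ arcs we have $\rho^2\sim Gn/2$. Within two more arcs the trajectory crosses a ray on which $|x|=\rho(x)$. The same control started at $b_0$ ends at distance $O(1)$ from this point. So $N(r)\leq(K+o(1))r^2$.

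\emph{Step 3: no control is faster.} Let $U=u_l$ on $\Omega_l$, so that $U=\rho+O(1)$. Fix $\varepsilon>0$ and then a large $r_0$. Consider a trajectory from $b_0$ with $n$ arcs, after its last visit to $\{\rho\leq r_0\}$. It meets the regions in cyclic order. The function $U^2$ can increase only when a curve is crossed, and then by at most $G_i+\varepsilon$, where $i$ alternates.

Let $P$ be the number of complete passages through a region. Call a passage through $\Omega_l$ \emph{bad} if it never uses mode $i(l)$, and let $P'$ be the number of bad passages. The angular speed is bounded, so a bad passage spends a time at least $c$ in the middle part of the region. It therefore lowers $U^2$ by at least $cr_0^2$. In each of the other passages, mark an instant at which mode $i(l)$ is used. There is a switch between the marks of two consecutive passages, so $n\geq P-1-2P'$. For $r_0$ large we obtain
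\[
 U^2\leq Cr_0^2+(n+2P'+3)(G/2+\varepsilon)-cP'r_0^2\leq C'r_0^2+n(G/2+\varepsilon).
\]
Since $|x|\leq\rho(x)$, this gives $N(r)\geq(K-o(1))r^2$.

\emph{Step 4: the estimate \eqref{eq:kappa} with $\kappa=\frac12$.} For large $p$, define weights by $f_i=1$ on $\Sigma_i$ and $f_i=(1+\sqrt p\,\Delta)^{-1}$ elsewhere. We claim that if $\rho(x)=1$ and $x_t=e^{tA_i}x$, then
\begin{equation}\label{eq:weight}
 \int_0^\infty\lambda_ie^{-\lambda_it}\rho(x_t)^pf_j(x_t)\,dt\leq C\frac{\log p}{\sqrt p}\,f_i(x).
\end{equation}
We use that the angular speed of $A_i$ is bounded, and is bounded away from zero on a neighbourhood of $\Sigma_i$.

Suppose first that $x\in\Sigma_i$. During a crossing of $\Sigma_i$, the distance $\Delta(x_t)$ is comparable to the time to the nearer end of the crossing. So a stay in $\Sigma_i$ contributes at most $C\int_0^C(1+c\sqrt p\,t)^{-1}dt\leq Cp^{-1/2}\log p$. During a stay outside $\Sigma_i$ that begins at time $s$, \eqref{eq:loss} gives $\rho(x_{s+t})\leq\exp(-c\min(t,1)^2)$, and the contribution is at most $Cp^{-1/2}$. For a stay that begins at time $s$, these bounds come with a factor $e^{-\lambda_is}$. Only $O(1+s)$ stays begin before time $s$, so we can sum them and get \eqref{eq:weight}.

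Suppose now that $x\notin\Sigma_i$, and write $\Delta=\Delta(x)$ and $\bar t=\min(t,1)$. As long as the trajectory has not entered $\Sigma_i$,
\[
 \int_0^t\Delta(x_s)\,ds\geq c\,\bar t\,(\bar t+\Delta).
\]
Indeed, $\Delta(x_s)$ is Lipschitz in $s$, and while it is small it is monotone with speed at least $c$. By \eqref{eq:loss}, this part of the trajectory contributes at most $C/(\sqrt p+p\Delta)=Cp^{-1/2}f_i(x)$. If the trajectory enters $\Sigma_i$, it does so after a time at least $c\Delta$. At that moment $\rho^p\leq e^{-cp\Delta^2}\leq Cf_i(x)$, and the first case applies to the rest of the integral. This proves \eqref{eq:weight}.

We iterate \eqref{eq:weight} over the $n$ factors of $S_{\sigma_n}$ and use $c/\sqrt p\leq f_i\leq1$. This gives
\[
 \dE\rho(S_{\sigma_n}x)^p\leq C\sqrt p\,(Cp^{-1/2}\log p)^n.
\]
Applying it to two independent vectors $x$ proves \eqref{eq:kappa} with $\kappa=\frac12$.

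Since $N(r)\sim Kr^2$, Lemma \ref{le:kappa} and Theorem \ref{th:gen}(iii) together give $H(r)\sim\frac12N(r)\log N(r)$.
\end{proof}

\section{The planar system with a singular average}

Assume now that some convex combination of the matrices is singular. Dividing both $F_i$ and $\lambda_i$ by $\sqrt{\det A_i}$ leaves $N$, $\mu_0$ and $\mu_1$ unchanged, and changes $H$ by $O(1)$. So we normalize $\det A_0=\det A_1=1$.

The polynomial $\det(A_0+sA_1)$ has a positive root. It is non-negative for $s>0$, since otherwise a convex combination would have a positive eigenvalue and fast switching would give $\Lambda>0$. It is therefore $(1-s)^2$, and the singular combination is unique. Let $e$ span the kernel of $A_0+A_1$, with the normalization
\[
 \sup|Se|=1,
\]
where the supremum is over the linear parts of all controls. Put $f=A_1e=-A_0e$. By irreducibility, $(e,f)$ is a basis. We write
\[
 a_i=-\tr A_i>0,\qquad a=a_0+a_1,\qquad w=w_1e+w_2f,
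\]
and we choose the sign of $e$ so that $w_2\geq0$.

\begin{prop}\label{pr:sing}
We have $N(r)\sim Kr^\gamma$ and $H(r)\sim\frac13N(r)\log N(r)$, where
\[
 \gamma=\frac32,\quad K=\frac{\sqrt a}{w_2^{3/2}}\quad\text{if }w_2>0,\qquad\qquad
 \gamma=3,\quad K=\frac{4a^2}{|w_1|^3}\quad\text{if }w_2=0.
\]
\end{prop}

\begin{proof}
\emph{Step 1: the linear system.} Use the coordinates $x=\xi e+\eta f$ and the norm $\rho=(\xi^2+\eta^2)^{1/2}$. By the Cayley--Hamilton theorem, the equation $\dot x=A_ix$ reads
\[
 \dot\xi=(-1)^i\eta,\qquad\dot\eta=-(-1)^i\xi-a_i\eta .
\]
Hence $\rho\dot\rho=-a_i\eta^2$. The pair $(\eta,\dot\eta)$ is an invertible linear function of $x$. A Taylor expansion of $\eta$ then gives $\int_0^t\eta^2\geq ct^3\rho(x)^2$ for small $t$, and so
\begin{equation}\label{eq:cube}
 \rho(e^{tA_i}x)\leq\exp(-c\min(t,1)^3)\,\rho(x).
\end{equation}
In this norm $\dE\|e^{\tau A_i}\|^p\leq Cp^{-1/3}$. By independence, \eqref{eq:kappa} holds with $\kappa=\frac13$.

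\emph{Step 2: the gain along an arc.} We move the origin so that $b_0=-(a_0/a)w$ and $b_1=(a_1/a)w$. This changes $|x|$ by $O(1)$. Let $\eta_i$ be the second coordinate of $b_i$, which vanishes if $w_2=0$. Along $F_i$,
\begin{equation}\label{eq:energy}
 \rho\dot\rho=a_i\Big(\frac{w_2\xi-w_1\eta}{a}+\eta_i\eta-\eta^2\Big).
\end{equation}
Define
\[
 \nu=\tfrac12,\quad Q(\zeta)=\frac{w_2}a-\zeta^2\quad\text{if }w_2>0,\qquad\quad
 \nu=0,\quad Q(\zeta)=-\frac{w_1}a\zeta-\zeta^2\quad\text{if }w_2=0 .
\]
Then $\gamma=3-3\nu$. Let $[\zeta_-,\zeta_+]$ be the interval on which $Q\geq0$, and let $\bar Q$ be the integral of $Q$ over it. We find $\bar Q=\frac43(w_2/a)^{3/2}$ in the first case and $\bar Q=\frac16|w_1/a|^3$ in the second. In both cases $\gamma a\bar Q/2=1/K$.

Let $s\to\infty$, suppose that $\rho=s+O(1)$, and put $\zeta=\eta/s^\nu$. If $\zeta$ is bounded and $\xi>0$, then $\rho\dot\rho=a_is^{2\nu}(Q(\zeta)+o(1))$ and $\dot\zeta\sim-(-1)^is^{1-\nu}$. Therefore
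\begin{equation}\label{eq:gain}
 d(\rho^\gamma)=\gamma a_i\,(Q(\zeta)+o(1))\,|d\zeta| .
\end{equation}
If $\zeta$ is bounded and $\xi<0$, then \eqref{eq:gain} still holds when $w_2=0$, and $\rho$ decreases when $w_2>0$. Finally, $\rho$ decreases when $|\zeta|\geq C_3$, for a suitable constant $C_3$.

Consider an arc of mode $i$ that starts at $\rho=s$ and ends with $\rho>s$. We apply \eqref{eq:cube} to $x-b_i$. It shows that the duration is $O(s^{-1/3})$ and that $\rho=s+O(1)$ along the whole arc. If the arc meets $\{|\zeta|\leq C_3\}$, then $|\xi|\sim s$ all along it, so $\zeta$ is monotone. By \eqref{eq:gain}, an arc of mode $i$ thus increases $\rho^\gamma$ by at most $\gamma a_i\bar Q+o(1)$.

\emph{Step 3: lower bound on $N$.} Put $s_n=(n/K)^{1/\gamma}$. The modes alternate, and no arc increases $\rho$ by more than a constant. By Step 2, a trajectory from $b_0$ with $n$ arcs satisfies $\rho\leq(1+o(1))s_n$ at all times.

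To pass to the Euclidean norm, let $x$ be the endpoint and let $x'$ be the last position in the strip $\{|\eta|\leq\varepsilon s_n\}$. After $x'$, equation \eqref{eq:energy} gives $\rho\dot\rho\leq-c\varepsilon^2s_n^2$ for large $n$. The remaining time is therefore at most $C/\varepsilon^2$, and $x=Sx'+O_\varepsilon(1)$, where $S$ is the linear part of a control. Since $|Se|\leq1$ and $|Sf|\leq C$, we get $|x|\leq(1+C\varepsilon+o(1))s_n$. Thus $N(r)\geq(K-o(1))r^\gamma$.

\emph{Step 4: many fast controls.} Fix a small $\varepsilon>0$. Start in mode $0$ from a fixed distant point with $\xi>0$ and $\eta=\rho^\nu\zeta_+$. On each arc, define $\zeta$ with $s$ equal to the value of $\rho$ at the beginning of the arc. We end an arc of mode $0$ at any time when $|\zeta-\zeta_-|\leq\varepsilon$ during its first descent. We end an arc of mode $1$ at any time when $|\zeta-\zeta_+|\leq\varepsilon$ during its first ascent. Since $s$ changes by $O(1)$, the next arc begins within $2\varepsilon$ of the same end of $[\zeta_-,\zeta_+]$.

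By \eqref{eq:gain}, each arc increases $\rho^\gamma$ by $\gamma a_i\bar Q+O(\varepsilon)$. It lasts less than $1$. Given the earlier arcs, its admissible durations form an interval of length at least $c\varepsilon s^{\nu-1}=c\varepsilon s^{-\gamma/3}$. During the first $n$ arcs $s^\gamma=O(n)$. By Fubini's theorem, the admissible controls with $n$ arcs have Lebesgue measure at least $(c_\varepsilon n^{-1/3})^n$. They end at points $\rho e+O(\sqrt\rho)$ with $\rho\geq(1-C\varepsilon)s_n$.

We append a control taken from a fixed bounded open set on which $|Se|>1-\varepsilon$. Then we replace the starting point by $b_0$, or by any point of $B$. The endpoint has Euclidean norm larger than $(1-C\varepsilon)s_n$. Using \eqref{eq:vol}, we obtain
\[
 N((1-C\varepsilon)s_n)\leq n+O_\varepsilon(1),\qquad H((1-C\varepsilon)s_n)\leq\tfrac13n\log n+O_\varepsilon(n).
\]
Letting $\varepsilon\to0$ gives the two upper bounds. The lower bounds come from Step 3 and from Lemma \ref{le:kappa} with $\kappa=\frac13$.
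\end{proof}

\section{The five tails of the planar system}

For $\Lambda>0$ we use the following case of a theorem of Guivarc'h and Le Page \cite[Theorem C]{GL}. Let $x\mapsto M_nx+V_n$ be independent and identically distributed invertible affine maps of $\dR^2$. Assume that:
\begin{itemize}
\item $M_1$ and $V_1$ are bounded, and $\dE\|M_1^{-1}\|^\delta<\infty$ for some $\delta>0$;
\item the maps in the support have no common fixed point;
\item the closed semigroup generated by the support of $M_1$ preserves no finite union of lines, and contains a matrix whose eigenvalues have distinct moduli;
\item the top Lyapunov exponent is negative, and $k(s)=\lim_n(\dE\|M_1\cdots M_n\|^s)^{1/n}$ equals $1$ at some $\alpha>0$.
\end{itemize}
Then the stationary law gives to $\{|x|>r\}$ a mass equivalent to $cr^{-\alpha}$, with $c>0$.

\begin{proof}[Proof of Theorem \ref{th:plane}]
Cases (c), (d) and (e) are Propositions \ref{pr:per} and \ref{pr:sing}. In case (a), $\|S_t\|\leq Ce^{-ct}$ surely, so the integral \eqref{eq:X} is bounded.

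Let $\Lambda>0$. The measure $\mu_i$ is the stationary law for independent copies of $\Phi_{\sigma_2}$ given $I_0=i$. The first assumption above holds because the matrices are Hurwitz and the durations are exponential. The second holds because $b_0\neq b_1$. By continuity, a finite invariant union of lines would consist of common eigenlines, and this would give $\Lambda<0$.

By the Berger--Wang theorem \cite{BW}, the joint spectral radius of a bounded set of matrices is approached by the normalized spectral radii of their products. Applied to the controls of duration one, it yields a control whose linear part has spectral radius larger than $1$. Its determinant is less than $1$, so its eigenvalues have distinct moduli.

It remains to find $\alpha$. After adding arcs of zero duration, this linear part lies in the support of some product $M_1\cdots M_l$. Condition the durations to be close to those of the control, an event of probability $\pi_0>0$. The conditional mean of $M_1\cdots M_l$ then has spectral radius $\varrho>1$. Jensen's inequality gives $k(s)^l\geq\pi_0\varrho^s$ for $s\geq1$. The function $k$ is continuous on $(0,\infty)$, and $k(s)<1$ for small $s$ because $\chi<0$. So $\alpha$ exists. Thus $\mu_0$ and $\mu_1$ have power tails, and so does their mixture $\mu$.
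\end{proof}

\begin{xpl}
For $a>0$ and $b>1$, take the matrices studied in \cite{Lag},
\[
 A_0=\begin{pmatrix}-a&b\\-1/b&-a\end{pmatrix},\qquad A_1=\begin{pmatrix}-a&1/b\\-b&-a\end{pmatrix},
\]
with distinct centers. Then $\Lambda=a_*(b)-a$, and alternating quarter turns shows that $a_*(b)>0$. No convex combination is singular. So the support is compact for $a>a_*(b)$, we have $H(r)\sim Kr^2\log r$ for $a=a_*(b)$, and the tail is a power law for $a<a_*(b)$ as long as $\chi<0$.
\end{xpl}

\begin{xpl}
Take two damped oscillators that turn in opposite directions,
\[
 A_0=\begin{pmatrix}0&1\\-1&-1\end{pmatrix},\qquad A_1=\begin{pmatrix}0&-1\\1&-1\end{pmatrix}.
\]
For all jump rates, $H(r)\sim2^{-1/2}r^{3/2}\log r$ if $b_1-b_0=(0,1)$, whereas $H(r)\sim16\,r^3\log r$ if $b_1-b_0=(1,0)$.
\end{xpl}

\begin{rem}
The exponent $1/d$ in Theorem \ref{th:gen}(i) is attained. Take $F_0(x)=(x_2,\dots,x_d,1)$ and $F_1(x)=-x$, so that $\Lambda=0$ and $\chi<0$. One arc of duration $T$ carries the origin to distance at least $T^d/d!$. Hence $H(r)$ is of order $r^{1/d}$.
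\end{rem}

\begin{rem}
Theorem \ref{th:gen}(i) does not extend as it stands to three fields. Take two planar rotations with different centers and the field $-x$, with all transitions allowed. An arc increases $|x|$ by at most a constant, so $\cC(r)\geq cr\log r$. On the other hand, alternating the two rotations gains a fixed distance at each switch as soon as the switch falls in a time window of fixed length. So $H(r)\leq Cr$.
\end{rem}

\end{document}
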